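\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Pol}{\mathcal{P}}

\title{\LARGE\bf Distributed Functional Observers with Time-Varying Gains:\\
The Minimal Order Is Computable\\ Within a Factor of Two, and No Better}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nodes of a sensor network must all estimate the same $r$ linear functions of the state of a discrete-time LTI plant. We ask how few states per node suffice. For stable, exponentially convergent linear observers with bounded and possibly time-varying gains, we give an algorithm that, on any directed graph, returns a periodic observer of at most twice the minimal order. No algorithm can guarantee less. For every $r$, it is undecidable whether the minimal order is $r$ or at least $2r$, and for $r=1$ this holds on strongly connected graphs. With constant gains the minimal order is computable, but deciding whether it is at most one is complete for the existential theory of the reals. With either kind of gains, it is NP-hard to approximate within any constant factor. The last two results hold for a single function and a complete graph.
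\end{abstract}

\section{Introduction}
Let a plant with state $x[k]\in\R^n$ be observed by $N$ sensor nodes according to
\begin{equation}
x[k+1]=Ax[k],\qquad y_i[k]=C_ix[k],\qquad i=1,\dots,N.
\label{eq:plant}
\end{equation}
The nodes communicate over a directed graph, and each must reconstruct
\begin{equation}
\psi[k]=Lx[k],
\label{eq:func}
\end{equation}
where $L\in\R^{r\times n}$ has rank $r\ge1$. The reason to estimate $\psi$ rather than $x$ is to save memory, so the basic question is how small the local observers can be.

For a single node much is known. Darouach \cite{darouach} characterized the existence of an observer of order $r$ by two rank conditions. Fernando \cite{fernando} recently computed the minimal order with freely assignable poles by a rank recursion. For networks, observers of the whole state are designed in \cite{park,wang}, and their order is reduced in \cite{han}. Mitra and Sundaram \cite{mitra} introduced the distributed problem \eqref{eq:plant}--\eqref{eq:func}. They showed that Darouach's conditions do not carry over, gave a design based on functional leader sets, and left open the problem of obtaining a distributed functional observer of minimal order.

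This paper determines how well that problem can be solved by an algorithm. Let $q^\star$ be the least number of states per node among stable linear observers with bounded, possibly time-varying gains (Definition~\ref{def:obs}). For rational plant data we prove the following.
\begin{itemize}
\item[(i)] On every directed graph, a periodic observer of order at most $2q^\star$ can be computed whenever an observer exists (Theorem~\ref{thm:alg}).
\item[(ii)] For every $r$, no algorithm separates $q^\star=r$ from $q^\star\ge2r$ on directed graphs. For $r=1$ the graph can be taken strongly connected (Theorem~\ref{thm:undec}). Thus the factor two is optimal, and no computable test can play the role of Darouach's conditions for this class of observers.
\item[(iii)] For a scalar function on a complete graph, the existence of a first-order observer with constant gains is complete for the existential theory of the reals. Approximating the minimal order within any constant factor is NP-hard there, with constant or time-varying gains (Theorem~\ref{thm:lti}).
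\end{itemize}

Several ideas come from other areas. Receivers with side information are the subject of index coding \cite{index}, and linear network codes are known to encode polynomial equations \cite{dfz}. Network coding is undecidable when the block length or alphabet is free \cite{ky,li}. Those results do not apply here. Our dimensions are fixed, all nodes want the same function, and a node with one spare state can \emph{predict} the plant and so evade any given constraint from time to time. Prediction is what makes (i) possible, and the main work in (ii) is to withstand it. Our design routes data through occupied registers in the manner of \cite{bc}. The gap in (iii) uses low-rank moment matrices, as does the rank gap over finite fields in \cite{grt}. For hardness results on other control problems, see \cite{bt}.

\section{System Model}
\subsection{Notation}
In the graph $\mathcal G$, an edge $j\to i$ lets node $i$ read the state of node $j$. The set $\Nb_i$ consists of $i$ and its in-neighbors. We write $\mathcal R(\cdot)$ for the row space, $\N=\{0,1,\dots\}$, and $C$ for the stack of the $C_i$. An \emph{instance} is a tuple $(A,\{C_i\},L,\mathcal G)$; as the input of an algorithm it has rational entries.

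Let $\mathcal X_u$ be the invariant subspace of $A$ belonging to the eigenvalues of modulus at least one. Let $A_u,C_{iu},L_u$ be the restrictions of $A,C_i,L$ to $\mathcal X_u$. We define $\Ob_i$ as the sum of the spaces $\mathcal R(C_{ju}A_u^t)$ over all $t\ge0$ and all nodes $j$ with a path to $i$, including $j=i$. It is invariant under $A_u$ and $A_u^{-1}$.

\subsection{Problem Formulation}
Node $i$ keeps a state $z_i[k]\in\R^q$ and runs
\begin{equation}
z_i[k+1]=\sum_{j\in\Nb_i}F_{ij}[k]z_j[k]+G_i[k]y_i[k],\qquad
\hat\psi_i[k]=H_i[k]z_i[k]+J_i[k]y_i[k].
\label{eq:obs}
\end{equation}

\begin{definition}[Distributed Functional Observer]\label{def:obs}
The system \eqref{eq:obs} is an observer of order $q$ if
\begin{itemize}
\item[(O1)] the gains are bounded in $k$;
\item[(O2)] the unforced system $z[k+1]=F[k]z[k]$ is uniformly exponentially stable;
\item[(O3)] $\hat\psi_i[k]-\psi[k]\to0$ exponentially for all $i$, $x[0]$ and $z[0]$.
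\end{itemize}
The least order of an observer is $q^\star$. The least order of one with constant gains is $q^\star_{\rm LTI}$.
\end{definition}

As in \cite{mitra}, all nodes have the same order, and what a node reads directly from its own measurement is not counted. An observer can be padded with zero states to any larger order. The design of \cite{mitra} has the form \eqref{eq:obs} with constant gains. Time-varying gains have long been used in decentralized control \cite{am}. The order counts states only, and not the clock or the table of gains.

\begin{problem}[Minimal Order Problem]
Given an instance, find an observer whose order is as close to $q^\star$ as possible.
\end{problem}

We use two classical facts. First, the first-order theory of the reals is decidable, and an algebraic solution of a solvable system of polynomial equations with real algebraic coefficients can be computed \cite{bpr}. Second, no algorithm decides whether an integer polynomial in $\nu$ variables has a root in $\N^\nu$ \cite{mat}. The class $\exists\R$ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations.

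\section{Motivation}
A small example shows how algebra enters the problem. Let $\psi,u_1,v_1,u_2,v_2$ be independent scalar signals generated by the plant. Nodes $j=1,2$ measure $\psi[k]$, $u_j[k+1]$ and $v_j[k+1]$. Both transmit to nodes $3$ and $4$, which measure
\[
y_3[k]=\begin{bmatrix}\psi[k+1]-u_1[k]-u_2[k]\\ v_1[k]+v_2[k]\end{bmatrix},\qquad
y_4[k]=\begin{bmatrix}\psi[k+1]-u_1[k]-2v_2[k]\\ v_1[k]+u_2[k]\end{bmatrix}.
\]

\begin{proposition}
Suppose that $z_j[k]=u_j[k]+\xi_jv_j[k]$ for $j=1,2$. Then $\psi[k+1]$ is a linear combination of $z_1[k],z_2[k]$ and $y_i[k]$ for both $i=3,4$ if and only if $\xi_1=\xi_2=\pm\sqrt2$.
\end{proposition}
\begin{proof}
Node $3$ needs $\alpha z_1+\beta z_2=u_1+u_2+\gamma(v_1+v_2)$, which is solvable exactly when $\xi_1=\xi_2$. Node $4$ needs $\alpha z_1+\beta z_2=u_1+2v_2+\gamma(v_1+u_2)$. This forces $\alpha=1$ and $\beta=\gamma=\xi_1$, so it is solvable exactly when $\xi_1\xi_2=2$.
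\end{proof}

Thus downstream nodes can impose quadratic equations on upstream gains. If these equations link gains at different times, the gains must carry out a computation. However, the example prescribes what nodes $1$ and $2$ store. A general observer may instead accumulate a future value of $\psi$ in a spare state, and ignore the equations when that value falls due. We will see that twice the memory is enough to restart any computation in this way, and that one state fewer is not.

\section{Exact Realizations}
The following lemma removes the transients from Definition~\ref{def:obs}.

\begin{lemma}\label{lem:exact}
If an observer of order $q$ exists, then there are bounded sequences of matrices, indexed by $k\in\Z$, such that $T_i[k]$ has $q$ rows, all in $\Ob_i$, and
\begin{equation}
T_i[k+1]A_u=\sum_{j\in\Nb_i}F_{ij}[k]T_j[k]+G_i[k]C_{iu},\qquad
L_u=H_i[k]T_i[k]+J_i[k]C_{iu}.
\label{eq:exact}
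\end{equation}
\end{lemma}
\begin{proof}
Put $T_i[0]=0$ and define $T_i[k]$ for $k>0$ by the first equation. Its rows lie in $\Ob_i$ by induction. For $x[0]\in\mathcal X_u$ and $z[0]=0$ we have $z_i[k]=T_i[k]x[k]$. With $\Phi$ the transition matrix of $F$,
\[
T[k]=\sum_{t<k}\Phi(k,t+1)G[t]C_uA_u^{t-k}.
\]
The powers of $A_u^{-1}$ grow at most polynomially, so $T[k]$ is bounded by (O1) and (O2). Let $E_i[k]=H_i[k]T_i[k]+J_i[k]C_{iu}-L_u$. By (O3), $E_i[k]A_u^k$ decays exponentially, and hence $E_i[k]\to0$. Now replace $k$ by $k+s$ in all the sequences. By a diagonal argument they converge for every $k\in\Z$ along some subsequence $s\to\infty$. The limits satisfy \eqref{eq:exact}.
\end{proof}

We call such a family of sequences an \emph{exact realization} of order $q$.

\section{Distributed Functional Observer Design}
Let $h=2qN^2(n+N)+1$. We denote by $\mathcal E_q$ the finite system formed by \eqref{eq:exact} for $k=0,\dots,h-1$, together with the condition that the $q$ rows of $T_i[0]$ lie in $\Ob_i$. It contains no stability requirement.

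\begin{proposition}\label{prop:design}
From any solution of $\mathcal E_q$ one can construct an observer of order $2q$ whose gains have period $h$.
\end{proposition}
\begin{proof}
Each node has $q$ \emph{working} states and $q$ \emph{staging} states. Consider a period that starts at a multiple $k_0$ of $h$. During its first $h-1$ steps, the working states follow \eqref{eq:obs} with the gains given by $\mathcal E_q$. The estimates use the working states and the gains $H_i,J_i$ of $\mathcal E_q$ throughout. In the last step each node copies its staging states into its working states, and sets its staging states to zero.

Suppose first that $x[0]\in\mathcal X_u$. We use the first $h-1$ steps to add $T_i[0]x[k_0+h]$ to the staging states of each node $i$. Write a row of $T_i[0]$ as $\sum_j\mu_j$, where $j$ has a path to $i$ and $\mu_j$ lies in the observable row space of $(A_u,C_{ju})$. By the Cayley--Hamilton theorem, $\theta=\mu_jx[k_0+h]$ is a linear combination of any $n$ consecutive measurements of node $j$ within the period. The coefficients do not depend on $k_0$.

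Take a simple path $j=i_0\to i_1\to\dots\to i_l=i$. Let $s_t$ be the staging state of node $i_t$ that corresponds to the chosen row. Perform the following operations.
\begin{itemize}
\item[(a)] In one step, replace $s_t$ by $s_t-s_{t-1}$ simultaneously for $t=1,\dots,l$.
\item[(b)] In $n$ steps, add $\theta$ to $s_0$.
\item[(c)] For $t=1,\dots,l$ in turn, replace $s_t$ by $s_t+s_{t-1}$.
\end{itemize}
This adds $\theta$ to each of $s_0,\dots,s_l$, whatever their contents. If $l\ge1$, repeat it with $-\theta$ on the path $i_0,\dots,i_{l-1}$. The net effect is to add $\theta$ to $s_l$ alone, in at most $2(n+N)$ steps. There are at most $qN^2$ choices of $i$, the row and $j$, so $h-1$ steps suffice for all of them.

Consequently, for $k_0\ge2h$ the working state of node $i$ at time $k_0$ is $T_i[0]x[k_0]$. By \eqref{eq:exact}, all estimates are exact from time $2h$ on. The unforced observer reaches zero within $3h$ steps from any initial time, which gives (O2). After time $2h$ its state is a bounded linear function of the last $2h$ measurements. The stable modes of the plant therefore contribute an exponentially decaying error, which gives (O3).
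\end{proof}

\section{Test Networks}
We now build instances in which every observer of order less than $2r$ must, at most times, obey a prescribed system of equations.

\subsection{Periodic Plants}
All plants from now on generate a finite family of scalar signals, each an arbitrary $M$-periodic sequence. The state lists $M$ consecutive values of each signal. Thus $A$ is a permutation matrix and $\mathcal X_u=\R^n$. The $r$ components $\psi_1,\dots,\psi_r$ of $\psi$ are among the signals.

We regard the value of a signal at time $k\in\Z$ as a linear functional of $x[0]$, and call it a \emph{sample}. The samples at any $M$ consecutive times form an orthonormal basis. For an exact realization, put
\[
V_i[k]=\mathcal R(T_i[k]A^k),\qquad Y_i[k]=\mathcal R(C_iA^k),\qquad \Psi[k]=\mathcal R(LA^k).
\]
Then $\dim V_i[k]\le q$, and \eqref{eq:exact} gives
\begin{equation}
V_i[k+1]\subseteq\sum_{j\in\Nb_i}V_j[k]+Y_i[k],\qquad \Psi[k]\subseteq V_i[k]+Y_i[k].
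\label{eq:incl}
\end{equation}
Fix $M$ consecutive times. The \emph{last time} of a nonzero functional is the latest of them at which it has a nonzero coefficient. Functionals with distinct last times are independent, so a subspace of dimension $d$ exhibits at most $d$ last times.

\subsection{Construction}
\begin{definition}[Constraint System]
A constraint system $\Sigma$ of depth $D$ is a finite list of equations $\lambda_1(p)\lambda_2(p)=\lambda_3(p)$, where the $\lambda_i$ are integer linear forms in $p=(p_*,p_0,\dots,p_D)\in\R\times(\R^m)^{D+1}$. A sequence $\eta:\Z\to\R^m$ \emph{satisfies $\Sigma$ at time $k$} if $p=(1,\eta[k],\dots,\eta[k-D])$ solves all the equations.
\end{definition}

Fix $r\ge1$ and $\Sigma$, and assume that
\begin{equation}
B:=4(2r-1)^2,\qquad D\ge B+1,\qquad M\ge D+3.
\label{eq:param}
\end{equation}

\paragraph{Senders.} There are $4r-2$ senders, with no in-neighbors. Each owns $r$ \emph{lanes}. Lane $\ell$ is a vector of signals $w^\ell=(w_*,w_0,\dots,w_D)$ of the same shape as $p$. The lanes and $\psi$ are all the signals of the plant. At time $k$ a sender measures $\psi[k]$ and, for each of its lanes,
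\begin{equation}
w_*[k+1]-\tfrac12w_*[k],\qquad w_{t+1}[k+1]-\tfrac12w_t[k]\ \ (0\le t<D),\qquad w_0[k+1],\qquad w_D[k].
\label{eq:sender}
\end{equation}

\paragraph{Tests.} A \emph{test} is a triple $(\ell,\ell',K)$. Here $\ell,\ell'$ are lanes of different senders, and $K$ is one of the subspaces
\begin{equation}
K_{=}=\{(p,p'):p'=p\},\qquad
K_\lambda=\{(p,p'):p'_*=\lambda_1(p),\ \lambda_2(p')=\lambda_3(p)\},
\label{eq:tests}
\end{equation}
with one $K_\lambda$ for each equation of $\Sigma$. Two tests are \emph{disjoint} if they involve four different senders.

\paragraph{Receivers.} There is one receiver for each $r$-tuple of pairwise disjoint tests $(\ell_b,\ell'_b,K_b)$, $b=1,\dots,r$. It listens to all senders and measures a basis of the span of
\begin{equation}
p_*\psi_b[k+1]-p\cdot w^{\ell_b}[k]-p'\cdot w^{\ell'_b}[k],\qquad (p,p')\in K_b,\quad b=1,\dots,r.
\label{eq:receiver}
\end{equation}
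This completes the \emph{test network} of $\Sigma$.

\paragraph{Closing the network when $r=1$.} In this case there are two senders, with one lane each. We add four nodes.
\begin{itemize}
\item For $j=1,2$, a \emph{monitor} listens only to sender $j$. It measures a basis of the functionals $p_*\psi[k+1]-p\cdot w^j[k]$, with $p$ arbitrary.
\item A \emph{feeder} measures $\psi[k]$ and $\psi[k+2]$.
\item A \emph{hub} measures nothing. It listens to the receivers, the monitors and the feeder, and transmits to the senders and the feeder.
\end{itemize}
The resulting \emph{closed test network} is strongly connected. Everything below applies to both versions.

The pair $(A,C)$ is observable, since periodic lane signals that annihilate \eqref{eq:sender} at all times are zero. Every node can be reached from a sender, so $\mathcal R(L)\subseteq\Ob_i$ for all $i$. Also $q^\star\ge r$ by \eqref{eq:incl}, because $\Psi[k]\cap Y_i[k]=0$ at a receiver.

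\begin{lemma}\label{lem:yes}
If a periodic sequence $\eta$ satisfies $\Sigma$ at all times, then the test network has a periodic observer of order $r$.
\end{lemma}
\begin{proof}
Let $p[k]=(1,\eta[k],\dots,\eta[k-D])$. In each lane,
\[
p[k+1]\cdot w^\ell[k+1]-\tfrac12\,p[k]\cdot w^\ell[k]
\]
is a combination of the measurements \eqref{eq:sender} with periodic coefficients. A sender therefore tracks $p[k]\cdot w^\ell[k]$ with one state $z^\ell$ per lane, and the error is halved at each step. It reads $\psi[k]$ from its measurement.

For the $b$-th test of a receiver, put $\beta=1$ if $K_b=K_=$, and $\beta=\lambda_1(p[k])$ if $K_b=K_\lambda$. Then $(p[k],\beta p[k])\in K_b$. The receiver adds $z^{\ell_b}[k]+\beta z^{\ell'_b}[k]$ to the corresponding measurement \eqref{eq:receiver}, and stores the result as its estimate of $\psi_b[k+1]$. Monitors do the same with one lane. The feeder stores $\psi[k+2]$, so its state at time $k$ is $\psi[k+1]$, and the hub copies that state. The unforced system is a cascade of stable blocks, so (O1)--(O3) hold.
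\end{proof}

\subsection{Observers of Order Less Than $2r$}
Throughout this subsection, fix an exact realization of order $2r-1$. Let $\Pi$ be the projection that deletes all samples of $\psi$. For every sender $j$,
\begin{equation}
V_j[k+1]\subseteq V_j[k]+Y_j[k].
\label{eq:sendrec}
\end{equation}
This holds in the closed network as well. There the hub has one state and no measurement, so its space is $\Psi[k]$, which lies in $Y_j[k]$.

Let $Z[k]$ be the sum of the spaces $(I-\Pi)V_j[k]$ over the senders. We call time $k$ \emph{good} if
\[
(Z[k]+\Psi[k])\cap(\Psi[k+1]+\Psi[k+2])=0,
\]
and \emph{bad} otherwise. At a good time the senders hold no prediction of the next two values of $\psi$.

\begin{lemma}\label{lem:good}
Among any $M-2$ consecutive times, at most $B$ are bad.
\end{lemma}
\begin{proof}
Let $k_0\le k\le k_0+M-3$. By \eqref{eq:sendrec}, $Z[k]+\Psi[k]\subseteq Z[k_0]+\Psi[k_0]+\dots+\Psi[k]$. If $k$ is bad, then some element of $Z[k_0]$ has last time $k+1$ or $k+2$ among $k_0,\dots,k_0+M-1$. Since $\dim Z[k_0]\le(4r-2)(2r-1)=B/2$, the claim follows.
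\end{proof}

For a lane $\ell$ of sender $j$, define
\[
W^\ell[k]=\{(p,\tilde p):\ p\cdot w^\ell[k]+\tilde p\cdot w^\ell[k+1]\in\Pi V_j[k]\}.
\]
The term $\tilde p$ is needed because an estimate at time $k+1$ may use the measurement at that time. Given a constant $\kappa$, call $(p,\tilde p)$ \emph{normalized} if $p_*=1$, $\tilde p_*=0$ and $\|p\|\le\kappa$. A test $(\ell,\ell',K)$ \emph{passes} at time $k$ if there are $(p,p'),(\tilde p,\tilde p')\in K$ such that $(p,\tilde p)$ is a normalized element of $W^\ell[k]$ and $(p',\tilde p')\in W^{\ell'}[k]$.

\begin{lemma}\label{lem:pass}
There is a constant $\kappa$ such that, at every good time, at least one of any $r$ pairwise disjoint tests passes.
\end{lemma}
\begin{proof}
Let $o$ be the receiver of these tests and let $k$ be good. The $2r$ rows of $H_o[k+1]F_{oo}[k]$ and $H_o[k]$ lie in $\R^{2r-1}$. Hence there are row vectors $\alpha,\beta\in\R^r$, not both zero, with $\alpha H_o[k+1]F_{oo}[k]=\beta H_o[k]$. By \eqref{eq:exact},
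\[
\alpha H_o[k+1]F_{oo}[k]T_o[k]A^k=\beta\psi[k]-\beta J_o[k]C_oA^k .
\]
The last term contains no sample $\psi_b[k]$. Comparing the coefficients of these samples gives $\|\beta\|\le c\|\alpha\|$, with $c$ independent of $k$. So $\alpha\ne0$, and we scale it so that an entry of largest modulus, say $\alpha_{b_0}$, equals $1$.

Expanding $\alpha\psi[k+1]$ by \eqref{eq:exact} now gives
\begin{equation}
\alpha\psi[k+1]-\beta\psi[k]=v+y+\tilde y,\qquad
v\in\sum_{j\in\Nb_o\setminus\{o\}}V_j[k],\quad y\in Y_o[k],\quad\tilde y\in Y_o[k+1].
\label{eq:dec}
\end{equation}
Here $y=(\alpha H_o[k+1]G_o[k]-\beta J_o[k])C_oA^k$ has norm at most a constant $\kappa$. Write $y$ and $\tilde y$ as sums of terms \eqref{eq:receiver}, with coefficients $(p^b,p'^b)\in K_b$ and $(\tilde p^b,\tilde p'^b)\in K_b$ respectively. Then $\|p^b\|\le\kappa$, and
\[
(I-\Pi)v=\sum_b(\alpha_b-p^b_*)\psi_b[k+1]-\sum_b\tilde p^b_*\psi_b[k+2]-\beta\psi[k]\ \in Z[k].
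\]
As $k$ is good, $p^b_*=\alpha_b$ and $\tilde p^b_*=0$ for all $b$. Moreover,
\begin{equation}
\Pi v=\sum_b\big(p^b\cdot w^{\ell_b}[k]+\tilde p^b\cdot w^{\ell_b}[k+1]\big)
+\sum_b\big(p'^b\cdot w^{\ell'_b}[k]+\tilde p'^b\cdot w^{\ell'_b}[k+1]\big).
\label{eq:Piv}
\end{equation}

We claim that $\Pi V_j[k]$ involves only the lanes of sender $j$. Without the closing nodes, this holds because the rows of $T_j[k]$ lie in $\Ob_j$. In the closed network, apply the argument above to the monitor of sender $j$. It yields an element $p\cdot w^j[k]+\tilde p\cdot w^j[k+1]$ of $\Pi V_j[k]$ with $p_*=1$. This element spans $\Pi V_j[k]$, whose dimension is at most one.

The $2r$ lanes in \eqref{eq:Piv} belong to different senders. By the claim, each bracket lies in the space $\Pi V_j[k]$ of its own sender. Hence test $b_0$ passes.
\end{proof}

\begin{lemma}\label{lem:agree}
At every good time $k$ there are a set $S[k]$ of at least $2r$ senders and a normalized pair $(p[k],\tilde p[k])$ with the following properties. The pair lies in $W^\ell[k]$ for every lane $\ell$ of every sender in $S[k]$, and $p[k]$ solves all the equations of $\Sigma$.
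\end{lemma}
\begin{proof}
Take a maximal family of pairwise disjoint tests that fail at time $k$. By Lemma~\ref{lem:pass} it involves at most $2r-2$ senders. Let $S[k]$ consist of the others. By maximality, every test between senders of $S[k]$ passes.

For each sender $j$, the dimensions of its $r$ spaces $W^\ell[k]$ add up to at most $\dim\Pi V_j[k]\le2r-1$. So one of them is at most one. Choose such lanes $\ell_1,\ell_2$ at two different senders of $S[k]$. The test $(\ell_1,\ell_2,K_=)$ shows that $W^{\ell_1}[k]$ and $W^{\ell_2}[k]$ are spanned by the same normalized pair $(p[k],\tilde p[k])$. Any lane $\ell$ of a sender in $S[k]$ forms a test $(\ell_1,\ell,K_=)$ or $(\ell_2,\ell,K_=)$, so $W^\ell[k]$ contains this pair too.

Finally, the test $(\ell_1,\ell_2,K_\lambda)$ gives $(p[k],\beta p[k])\in K_\lambda$ for some scalar $\beta$. Thus $\beta=\lambda_1(p[k])$ and $\beta\lambda_2(p[k])=\lambda_3(p[k])$.
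\end{proof}

It remains to show that the vectors $p[k]$ are windows of one sequence, even across bad times.

\begin{proposition}\label{prop:no}
Assume \eqref{eq:param}. If the test network has an observer of order less than $2r$, then some bounded sequence $\eta$ satisfies $\Sigma$ at all but at most $B$ of any $M-2$ consecutive times.
\end{proposition}
\begin{proof}
Pad the observer to order $2r-1$ and apply Lemma~\ref{lem:exact}. Let $k<k'$ be good times with $\delta=k'-k\le D$. There are only $4r-2$ senders, so some sender $j$ lies in $S[k]\cap S[k']$.

Define a linear map $\Theta$ that acts in each lane by
\[
w_*[k+s]\mapsto2^{-s}w_*[k],\qquad w_{t+s}[k+s]\mapsto2^{-s}w_t[k]\qquad(0\le s\le\delta,\ \ 0\le t\le D-\delta),
\]
fixes the lane samples at time $k'+1$, and sends every other sample to zero. It is well defined because $M\ge D+2$. By inspection, $\Theta$ annihilates $\psi$ and the measurements \eqref{eq:sender} at times $k,\dots,k'-1$. Hence \eqref{eq:sendrec} gives $\Theta V_j[k']\subseteq\Theta V_j[k]$.

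For each lane $\ell$ of sender $j$, the space $\Theta V_j[k]$ therefore contains both
\[
u^\ell=\Theta\big(p[k]\cdot w^\ell[k]+\tilde p[k]\cdot w^\ell[k+1]\big)
\quad\text{and}\quad
v^\ell=\Theta\big(p[k']\cdot w^\ell[k']+\tilde p[k']\cdot w^\ell[k'+1]\big).
\]
These vectors have the same coefficients in all $r$ lanes. If $u^\ell$ and $v^\ell$ were independent, we would have $\dim\Theta V_j[k]\ge2r$, which is impossible. Their coefficients on $w_*[k]$ are $1$ and $2^{-\delta}$, so
\begin{equation}
v^\ell=2^{-\delta}u^\ell.
\label{eq:link}
\end{equation}

The vector $u^\ell$ contains no sample at time $k'+1$, and thus $\tilde p[k']=0$. By Lemma~\ref{lem:good} and \eqref{eq:param}, any $D$ consecutive times include a good one. So every good time can serve as $k'$, and $\tilde p$ vanishes at all good times. Equation \eqref{eq:link} now reads
\[
p_{t+\delta}[k']=p_t[k],\qquad 0\le t\le D-\delta .
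\]
We may therefore define $\eta[s]=p_{k-s}[k]$, using any good $k\in[s,s+D]$. This sequence is bounded by $\kappa$. At every good time, $p[k]=(1,\eta[k],\dots,\eta[k-D])$. Lemmas~\ref{lem:good} and~\ref{lem:agree} finish the proof.
\end{proof}

\subsection{Test Networks on Complete Graphs}
For the complexity results we need no memory in the constraints. A simpler network then works, even when every node hears every other.

\begin{lemma}\label{lem:static}
Fix $g\ge1$. Given coordinate spaces $E_0,\dots,E_s$ and a nonempty list of rational subspaces $K\subseteq\R\times E_0\times\dots\times E_s$, one can construct in polynomial time an instance with $r=1$, $(A,C)$ observable and $\mathcal G$ complete, such that the following hold.
\begin{itemize}
\item[(i)] If there are $e_j\in E_j$ such that each $K$ contains a point $(1,\beta_0e_0,\dots,\beta_se_s)$, with scalars $\beta_j$ depending on $K$, then $q^\star_{\rm LTI}\le1$.
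\item[(ii)] If $q^\star\le g$, then there are subspaces $W_j\subseteq E_j$ of dimension at most $g$ such that each $K$ meets $\{1\}\times W_0\times\dots\times W_s$.
\end{itemize}
\end{lemma}
\begin{proof}
Sender $j\in\{0,\dots,s\}$ measures $\psi[k]$ and $w^j[k+1]$, where $w^j$ is a vector of $\dim E_j$ signals. For each $K$, a receiver measures a basis of the functionals
\[
c\,\psi[k+1]-\sum_jp^j\cdot w^j[k],\qquad(c,p^0,\dots,p^s)\in K.
\]
The period is $M=3Ng+4$. For (i), let sender $j$ store $e_j\cdot w^j$, and let the receivers proceed as in Lemma~\ref{lem:yes}.

For (ii), take an exact realization of order $g$ and put $U=\sum_iV_i[0]$. Among the times $0,\dots,M-1$, this space exhibits at most $Ng$ last times. Choose $k$ with $1\le k\le M-3$ so that $k,k+1,k+2$ avoid them. Let $U'$ be the span of $U$ and the samples at times $0,\dots,k-1$. It meets the span of the samples at times $k,k+1,k+2$ only in zero. Hence some linear map $\Lambda$ annihilates $U'$ and $\psi[k]$, and fixes all other samples at these three times.

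By \eqref{eq:incl}, every $V_i[k-1]$ lies in $U'$, so $\Lambda V_i[k]\subseteq\Lambda Y_i[k-1]$. Thus $\Lambda V_i[k]=0$ at a receiver. At sender $j$ we get $\Lambda V_j[k]=\{p\cdot w^j[k]:p\in W_j\}$ with $\dim W_j\le g$. For a receiver $o$, \eqref{eq:incl} gives
\[
\psi[k+1]\in\sum_j\Lambda V_j[k]+Y_o[k]+Y_o[k+1].
\]
The samples that occur in $Y_o[k+1]$ occur in no other term, so this term can be dropped. What remains is the assertion.
\end{proof}

\section{Main Results}
\begin{theorem}\label{thm:alg}
An instance on any directed graph has an observer if and only if $\mathcal R(L_u)\subseteq\Ob_i$ for every $i$. There is an algorithm that, given a rational instance, decides this condition and, if it holds, returns a periodic observer with real algebraic gains and order at most $2q^\star$.
\end{theorem}
\begin{proof}
The condition is necessary by Lemma~\ref{lem:exact}. If it holds, then $\mathcal E_n$ is solvable, with a constant $T_i$ whose rows span $\Ob_i$. So an observer exists by Proposition~\ref{prop:design}.

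A basis of $\mathcal X_u$ with real algebraic entries can be computed. Hence we can test the condition, find the least $q\le n$ for which $\mathcal E_q$ is solvable, and compute a solution. By Lemma~\ref{lem:exact}, $q\le q^\star$. Proposition~\ref{prop:design} turns the solution into an observer of order $2q$.
\end{proof}

The next theorem shows that this guarantee cannot be improved, even by one state.

\begin{theorem}\label{thm:undec}
Fix $r\ge1$. From a polynomial $P\in\Z[a_1,\dots,a_\nu]$ one can compute a rational instance with $\operatorname{rank}L=r$, $A$ a permutation matrix, $(A,C)$ observable and $q^\star$ finite, such that the following hold.
\begin{itemize}
\item[(i)] If $P$ has a root in $\N^\nu$, then $q^\star=r$, and this order is attained with periodic gains.
\item[(ii)] Otherwise, $q^\star\ge2r$.
\end{itemize}
For $r=1$ the graph can be taken strongly connected. In particular, no algorithm returns a number in $[q^\star,2q^\star)$ for all such instances.
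\end{theorem}
\begin{proof}
For $\xi=(a,c)$ and $\xi'=(a',c')$ in $\R^\nu\times\R^\nu$, let
\[
\rho(\xi,\xi')=P(a)^2+\|a'-a\|^2+\sum_{i=1}^\nu(c'_i-c_i-1)^2\big((c_i-a_i)^2+c_i'^2\big).
\]
Write $\xi\to\xi'$ if $\rho(\xi,\xi')=0$. In such a transition, $a$ is an unchanged root of $P$, and each counter $c_i$ either increases by one or is reset from $a_i$ to $0$.

A root in $\N^\nu$ gives a periodic path of transitions. Conversely, on a bounded infinite path each counter is reset infinitely often. Between successive resets it runs through $0,1,\dots,a_i$, so $a\in\N^\nu$.

Take $D=B+1$ and $M=2D^2+2$, which satisfy \eqref{eq:param}. Consider the two conditions
\begin{equation}
\rho(\xi[k-D],\xi[k])=0,\qquad
\|\xi[k]-\xi[k-1]\|^2\,\rho(\xi[k-1],\xi[k])=0.
\label{eq:two}
\end{equation}
Let $\eta[k]$ consist of $\xi[k]$ and one auxiliary coordinate for each multiplication used in evaluating \eqref{eq:two}. The equations that define these coordinates, together with \eqref{eq:two}, form a constraint system $\Sigma$ of depth $D$. Our instance is its test network, closed if $r=1$. Its order $q^\star$ is finite by Theorem~\ref{thm:alg}.

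If $P$ has a root in $\N^\nu$, take a periodic path $\zeta[s]\to\zeta[s+1]$, $s\in\Z$. Then $\xi[k]=\zeta[\lfloor k/D\rfloor]$ satisfies \eqref{eq:two} at all times. Lemma~\ref{lem:yes} gives (i).

Now suppose that $q^\star<2r$. By Proposition~\ref{prop:no}, a bounded sequence $\xi$ violates \eqref{eq:two} at most $D-1$ times in any $2D^2$ consecutive times. Divide time into blocks of length $2D$, and call a block \emph{clean} if it has no violation. One of any $D$ consecutive blocks is clean. The stretch between two successive clean blocks thus has at most $D-1$ blocks and at most $D-1$ violations. Some residue class modulo $D$ has no violation in that stretch.

Start in the first half of a clean block. Take at most $D-1$ steps of length one to reach this residue class, staying inside the block. Then take steps of length $D$ until the next clean block is entered, which happens in its first half. Every step ends at a time where \eqref{eq:two} holds. A short step therefore either leaves $\xi$ unchanged or is a transition, and every long step is a transition. Repeating this walk produces a bounded infinite path. Hence $P$ has a root in $\N^\nu$, which proves (ii).

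A number in $[q^\star,2q^\star)$ is less than $2r$ exactly in case (i). Computing one would therefore decide whether $P$ has a root in $\N^\nu$, contradicting \cite{mat}.
\end{proof}

Restricting to constant gains restores decidability, but not tractability.

\begin{theorem}\label{thm:lti}
The order $q^\star_{\rm LTI}$ is computable for all rational instances. For instances with $r=1$, $(A,C)$ observable and $\mathcal G$ complete, the following hold.
\begin{itemize}
\item[(i)] Deciding whether $q^\star_{\rm LTI}\le1$ is $\exists\R$-complete.
\item[(ii)] For every fixed $g\ge1$, it is NP-hard to distinguish $q^\star_{\rm LTI}\le1$ from $q^\star>g$.
\end{itemize}
Hence neither $q^\star$ nor $q^\star_{\rm LTI}$ can be approximated within a constant factor in polynomial time, unless $\mathrm P=\mathrm{NP}$.
\end{theorem}
\begin{proof}
For constant matrices $\mathcal A$ and $\mathcal C$, the sequence $\mathcal C\mathcal A^k$ decays exponentially if and only if some $X\succeq0$ satisfies $X-\mathcal A^TX\mathcal A\succeq\mathcal C^T\mathcal C$. Applied to (O2) and (O3), this expresses $q^\star_{\rm LTI}\le q$ as an existential sentence of size polynomial in $q$ and the instance. This gives membership in (i).

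For computability, it remains to bound the search over $q$. Suppose that the condition of Theorem~\ref{thm:alg} holds, since otherwise no observer exists. Let each node $j$ run a Luenberger observer for the part of the state that is detectable from $y_j$. Let it also keep a copy of the estimate of every other node that has a path to it, obtained from its parent in a tree rooted at that node and advanced by one step. This is a stable cascade with constant gains, and each node can read $\psi$ from its estimates up to a decaying error. So $q^\star_{\rm LTI}\le Nn$.

\emph{Hardness in (i).} After adding auxiliary variables, any system of polynomial equations becomes a list of equations $\lambda_1(p)\lambda_2(p)=\lambda_3(p)$ with $p_*=1$. Apply Lemma~\ref{lem:static} with $g=s=1$ and the subspaces $\{(p_*,p,p'):(p,p')\in K\}$, where $K$ ranges over \eqref{eq:tests}. A solution $p$ gives $q^\star_{\rm LTI}\le1$, with $e_0=e_1=p$. Conversely, if $q^\star\le1$, then $K_=$ shows that $W_0=W_1$ is spanned by a vector $p$ with $p_*=1$. Each $K_\lambda$ then shows that $p$ solves the corresponding equation.

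\emph{Proof of (ii).} Take a 3-CNF formula in variables $u_1,\dots,u_m$. Let $\Pol_d$ be the space of polynomial functions of degree at most $d$ on $\{0,1\}^m$. Each clause has a polynomial $\chi\in\Pol_3$ that vanishes exactly where the clause is true. For $d\ge2$, call a linear functional $f$ on $\Pol_{2d}$ \emph{$d$-admissible} if $f(\chi\pi)=0$ for all clauses $\chi$ and all $\pi\in\Pol_{2d-3}$. Its \emph{rank} is that of the bilinear form $(\pi,\pi')\mapsto f(\pi\pi')$ on $\Pol_d$.

Put $d=g+1$, $E_0=\Pol_{2d}^*$ and $E_1=\dots=E_g=\Pol_d^*$. Apply Lemma~\ref{lem:static} with one subspace
\[
K_{\mu_1,\dots,\mu_g}=\big\{\big(f(1),\,f,\,f(\mu_1\,\cdot),\dots,f(\mu_g\,\cdot)\big):f\text{ is $d$-admissible}\big\}
\]
for each tuple of multilinear monomials $\mu_j$ of degree at most $d$. The instance has polynomial size for fixed $g$. If the formula is satisfiable, let every $e_j$ be evaluation at a satisfying assignment. This gives $q^\star_{\rm LTI}\le1$.

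Conversely, suppose that $q^\star\le g$, and let $Q_0$ be the space of $d$-admissible elements of $W_0$. For $j=1,2,\dots,g$, try to choose $\mu_j$ so that
\[
Q_j=\{f\in Q_{j-1}:f(\mu_j\,\cdot)\in W_j\}
\]
is a proper subspace of $Q_{j-1}$. Whatever the choices, Lemma~\ref{lem:static} shows that each $Q_j$ contains an $f$ with $f(1)=1$. Since $\dim Q_0\le g$, the attempt fails at some $j$. Then some $f\in Q_{j-1}$ has $f(1)=1$ and $f(\mu\,\cdot)\in W_j$ for all $\mu$. Its rank is at most $g=d-1$.

We show by induction on $d\ge2$ that a $d$-admissible $f$ with $f(1)\ne0$ and rank at most $d-1$ forces satisfiability. For a variable $u_i$, consider $f_1=f(u_i\,\cdot)$ and $f_0=f((1-u_i)\,\cdot)$ on $\Pol_{2d-2}$. The subspaces $u_i\Pol_{d-1}$ and $(1-u_i)\Pol_{d-1}$ are orthogonal for the form of $f$. So the ranks of $f_0$ and $f_1$ add up to at most $d-1$.

Suppose that both are nonzero for some $i$. Then both ranks lie between $1$ and $d-2$, so $d\ge3$ and both functionals are $(d-1)$-admissible. One of them is nonzero at $1$, and the induction hypothesis applies to it.

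Otherwise, for each $i$ there is $\sigma_i\in\{0,1\}$ with $f((u_i-\sigma_i)\pi)=0$ for all $\pi\in\Pol_2$. It follows that $f(\pi)=f(1)\pi(\sigma)$ on $\Pol_3$. Hence $\chi(\sigma)=0$ for every clause, and $\sigma$ satisfies the formula.
\end{proof}

\begin{remark}
The period in Theorem~\ref{thm:alg} is polynomial in $n$ and $N$. In contrast, the period needed in Theorem~\ref{thm:undec}(i) by an observer of order less than $2r$ has no computable bound in terms of the size of the instance. Indeed, for a given period and order, existence is decidable: apply the Lyapunov inequality above to the system lifted over one period. A computable bound would therefore separate the two cases of Theorem~\ref{thm:undec}.
\end{remark}

\begin{remark}
Smooth nonlinear observers do not lower $q^\star$, under the following assumptions. Let the update and output maps be continuously differentiable, with the information pattern of \eqref{eq:obs}. Suppose that, along some observer trajectory for $x=0$, the Jacobians are bounded and satisfy (O2). Suppose also that, from the initial state of that trajectory, $\|\hat\psi_i[k]-\psi[k]\|\le c\gamma^k\|x[0]\|$ for small $x[0]$, with $\gamma<1$. Differentiating at $x[0]=0$ shows that the linearization is an observer of the same order. The guarantee of Theorem~\ref{thm:alg} and our lower bounds on $q^\star$ therefore apply to this class too.
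\end{remark}

\section{Conclusion}
We determined how closely an algorithm can approach the minimal order of a distributed functional observer with time-varying gains. Twice the minimum is always attainable, by running a finite exact solution while preparing its next initial condition. Anything less is impossible in general, because an observer with less memory can be forced to carry out an unending computation. In polynomial time no constant factor is attainable unless $\mathrm P=\mathrm{NP}$, even with constant gains and all-to-all communication.

Two questions remain. On strongly connected graphs we proved the gap between $r$ and $2r$ only for $r=1$. This excludes every factor below two, but leaves open a bound of the form $(2-\varepsilon)q^\star+O(1)$ on such graphs. It would also be useful to know the best computable factor when the average order of the nodes replaces their common order.

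\end{document}
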